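\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=black,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\msgn}{\operatorname{msgn}}
\newcommand{\av}[1]{[\![#1]\!]}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\cM}{\mathcal{M}}
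\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\allowdisplaybreaks

\title{SUDA--Muon from One Identity:\\ A Short Proof of the Topology-Separated Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{0.5em}
\maketitle

\begin{abstract}
The main work in analyzing decentralized Muon is to bound the distance between each agent's tracked signal and the global gradient. Zhang, Kong, Geng and Huang bound it through a chain of auxiliary errors. They conclude that SUDA--Muon converges in the nuclear norm at the rate $\mathcal{O}((1+\sigma/\sqrt N)K^{-1/4})$, with the graph confined to lower-order terms. We give a short, self-contained proof of this theorem that replaces the chain by one exact identity. When every stochastic gradient is compared with the local gradient at the \emph{averaged} iterate, the tracking error becomes a sum of five explicit terms, each of which is bounded in one line. The proof uses the original assumptions, covers every stable backbone and every starting point, and matches or improves every explicit constant. It also removes a dimension factor from the leading drift term, and it moves the product of the two network factors from order $K^{-3/4}$ to order $K^{-5/4}$.
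\end{abstract}

{\small\tableofcontents}

\section{Introduction}

In decentralized optimization, $N$ agents minimize the average of their objectives while communicating only along the edges of a graph. When the variable is a weight matrix, the problem reads
\begin{equation}
\label{eq:problem}
\min_{X\in\mathbb{R}^{m\times n}} f(X)\;\triangleq\;\frac1N\sum_{i=1}^N f_i(X).
\end{equation}
Agent $i$ sees only noisy gradients of $f_i$, with variance at most $\sigma^2$. One round of communication multiplies the agents' variables by a mixing matrix $W$.

Muon \citep{jordan} moves along the matrix sign of an exponential moving average (EMA) of gradients. Zhang, Kong, Geng and Huang \citep{suda-muon} adapt it to \eqref{eq:problem} by combining the EMA with gradient tracking and the primal--dual backbone SUDA \citep{alghunaim-yuan}. Their main theorem \citep[Proposition~4]{suda-muon} is an explicit five-term stationarity bound after $K$ iterations. Its leading term has order $(1+\sigma/\sqrt N)K^{-1/4}$ and contains no network quantity.

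The analysis in \citep{suda-muon} has seventeen lemmas, although the main theorem needs only about half of them. Its core is the estimate of the tracking error, which has two branches. One treats the network mean by a momentum recursion (their Lemma~16). The other treats the disagreement (their Lemma~17) through the chain
\begin{equation}
\label{eq:chain}
\begin{gathered}
\text{local displacement}\;\longrightarrow\;\text{local momentum error}\\
\longrightarrow\;\text{momentum increment}\;\longrightarrow\;\text{tracker disagreement},
\end{gathered}
\end{equation}
which contains a second momentum recursion around a different reference point. This raises three questions:
\begin{itemize}
\item \textbf{Q1:} Can the tracking error be bounded directly, without intermediate error estimates?
\item \textbf{Q2:} Does a direct argument recover the whole theorem, including its constants?
\item \textbf{Q3:} Does the chain \eqref{eq:chain} lose anything?
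\end{itemize}

We start from the fact that the EMA and the tracker depend linearly on the stochastic gradients, however those gradients were produced. We solve these linear recursions first and take norms only afterwards.
\begin{itemize}
\item \textbf{C1:} For Q1, Lemma~\ref{lem:identity} expresses the tracking error exactly in terms of two inputs. One is the change of the local gradients along the averaged trajectory. The other is the deviation of the oracle from those gradients. Smoothness and the variance bound control both. No local displacement or local momentum error has to be estimated, and the momentum recursion is solved only once.
\item \textbf{C2:} For Q2, Proposition~\ref{prop:main} recovers the five-term bound under the original hypotheses, for every $K\ge1$, with no coefficient increased.
\item \textbf{C3:} For Q3, the direct bound is sharper. The leading drift term is smaller by the factor $\min\{m,n\}$. At order $K^{-3/4}$, the factors due to the backbone and to the tracker are added instead of multiplied.
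\end{itemize}
The two counterexamples of \citep{suda-muon} are independent of the convergence theorem, and we do not revisit them.

\section{Related Work}

\subsection{Muon and Normalized Momentum in Centralized Training}

Cutkosky and Mehta \citep{cutkosky} analyzed normalized SGD with momentum by reducing stationarity to the momentum error, and then unrolling that error into a drift and a martingale. The argument was carried to Muon and to general norms in \citep{li-hong,pethick,kovalev}. Our descent step and formula \eqref{eq:momentum} below come from this line of work. It is also familiar to view momentum as a linear filter; see \citep{denoise} for a recent application to Muon.

\subsection{Decentralized Optimization and Gradient Tracking}

The tracking recursion is dynamic average consensus \citep{zhu-martinez}, as used for optimization in, for example, \citep{next}. SUDA is due to Alghunaim and Yuan \citep{alghunaim-yuan}, from whom we take two things. The first is the change of variables in Lemma~\ref{lem:backbone}, in the form used in \citep{suda-muon}. The second is the splitting of a stochastic gradient around the local gradient at the averaged iterate. They apply this splitting inside the primal--dual recursion \citep[Section~4.1]{alghunaim-yuan}, and we apply it to the EMA and the tracker. Alghunaim, Cai and Sayed \citep{acs} use an exact convolution formula for the disagreement of stochastic gradient tracking, which is close in spirit to Lemma~\ref{lem:identity}.

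\subsection{Decentralized Normalized Methods and Muon}

Yu, Jakoveti\'c and Kar \citep{yu} combine an EMA, tracking and Euclidean normalization under heavy-tailed noise. For finite variance, their leading term depends on the graph. DeMuon, by He, Ren, Mao and Larsson \citep{demuon}, uses the matrix sign in the same architecture. Its revised version is the closest work besides \citep{suda-muon}. It obtains a topology-free leading term with no explicit dimension factor, so a dimension-free drift term is already known for that method. Its analysis also bounds local displacements \citep[Theorem~1]{demuon}, and the stepsize term of its Theorem~2 is quadratic in the mixing coefficient. That result assumes a gossip primal step, a common starting point and a matrix-valued noise bound, and it does not contain the theorem proved here.

Our contribution is the treatment of the tracking error in Lemma~\ref{lem:identity} and Proposition~\ref{prop:closed}. The matrix-sign inequality and the backbone estimate are known, and we include their short proofs for completeness.

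\section{Problem Formulation and Algorithm}

\subsection{Problem Setup}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and put $r\triangleq\min\{m,n\}$. On $\mathbb{R}^{m\times n}$ we have $\|Z\|\le\|Z\|_F\le\|Z\|_*\le\sqrt r\,\|Z\|_F$.

Bold letters denote stacks $\bZ=\mathrm{col}\{Z_1,\dots,Z_N\}$ of $m\times n$ blocks, and network matrices act on the block index. Let $J\triangleq\frac1N\mathbf 1\mathbf 1^\top$ and
\[
\bar Z\triangleq\frac1N\sum_i Z_i,\qquad
\tilde\bZ\triangleq(I-J)\bZ,\qquad
|\bZ|\triangleq\frac{\|\bZ\|_F}{\sqrt N},\qquad
|\bZ|_*\triangleq\frac1N\sum_i\|Z_i\|_*.
\]
Then $|\bZ|_*\le\sqrt r\,|\bZ|$, and $|P\bZ|\le\|P\|\,|\bZ|$ for every $P\in\mathbb{R}^{N\times N}$. We also write $\nabla\mathbf f(\bX)\triangleq\mathrm{col}\{\nabla f_i(X_i)\}$.

\subsection{Algorithm Description}

Fix a stepsize $\alpha>0$ and an EMA parameter $\beta\in[0,1)$, and put $\theta\triangleq1-\beta$. For a reduced SVD $H=U\Sigma V^\top$, let $\msgn(H)\triangleq UV^\top$, with $\msgn(0)\triangleq0$. Given stochastic gradients $\bG^k$ at $\bX^k$, SUDA--Muon \citep[Algorithm~1]{suda-muon} computes
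\begin{subequations}
\label{eq:algorithm}
\begin{align}
\bM^{k+1}&=\beta\bM^k+\theta\bG^k,
&\bH^{k+1}&=W(\bH^k+\bM^{k+1}-\bM^k),\label{eq:tracker}\\
\bX^{k+1}&=A(C\bX^k-\alpha\bS^{k+1})-B\bY^k,
&\bY^{k+1}&=\bY^k+B\bX^{k+1},\label{eq:backbone}
\end{align}
\end{subequations}
where $S_i^{k+1}\triangleq\msgn(H_i^{k+1})$. The initialization is $\bY^0=0$ and $\bH^0=\bM^0=\bG^0$. The starting point $\bX^0$ is fixed but arbitrary, and its blocks need not agree. A random starting point is handled by conditioning on it.

\subsection{Assumptions}

The hypotheses are those of \citep[Proposition~4]{suda-muon}.

\begin{assumption}[Network and backbone]
\label{as:network}
The matrix $W$ is symmetric, doubly stochastic and primitive, so that $\lambda\triangleq\|W-J\|<1$. The matrices $A$, $B^2$ and $C$ are polynomials in $W$. Both $A$ and $C$ are doubly stochastic, and $\ker B=\mathrm{span}\{\mathbf 1\}$.
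\end{assumption}

\begin{assumption}[Smoothness]
\label{as:smooth}
For all $i,X,Y$ we have $\|\nabla f_i(X)-\nabla f_i(Y)\|_*\le L_*\|X-Y\|$. Also $f\ge f_{\inf}>-\infty$.
\end{assumption}

\begin{assumption}[Oracle]
\label{as:oracle}
Let $\bw^k\triangleq\bG^k-\nabla\mathbf f(\bX^k)$, and let $\mathcal F^k$ be the history before $\bG^k$ is drawn. Conditionally on $\mathcal F^k$, the blocks $\omega_i^k$ are independent and centered, with $\E[\|\omega_i^k\|_F^2\mid\mathcal F^k]\le\sigma^2$.
\end{assumption}

Let the columns of $\hat U\in\mathbb{R}^{N\times(N-1)}$ be orthonormal eigenvectors of $W$ spanning $\mathbf 1^\perp$. Denote the diagonal matrices $\hat U^\top A\hat U$, $\hat U^\top B^2\hat U$ and $\hat U^\top C\hat U$ by $\Lambda_a$, $\Lambda_b^2$ and $\Lambda_c$.

\begin{assumption}[Stability]
\label{as:stable}
The deviation matrix
\[
T\triangleq\begin{bmatrix}\Lambda_a\Lambda_c-\Lambda_b^2&-I\\ \Lambda_b^2&I\end{bmatrix}
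\]
has spectral radius less than one.
\end{assumption}

Rescaling the Jordan form gives $T=\hat V\Gamma\hat V^{-1}$ with $\gamma\triangleq\|\Gamma\|<1$. Fix any such factorization. As in \citep{suda-muon}, put $v_1\triangleq\|\hat V\|$, $v_2\triangleq\|\hat V^{-1}\|$ and $\lambda_a\triangleq\|\Lambda_a\|$. Then $v_1v_2\ge1$ and $\|T^j\|\le v_1v_2\gamma^j$ for all $j\ge0$.

\section{Theoretical Analysis and Structural Consequences}

Subsection~\ref{sec:statement} states the theorem, and Subsections~\ref{sec:sign} and~\ref{sec:proofs} contain its entire proof. Subsection~\ref{sec:modular} applies the argument to a backbone outside SUDA.

\subsection{Statement of Main Results}
\label{sec:statement}

The stationarity measure and the two network factors are
\[
\cS_K\triangleq\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\bar X^k)\|_*,\qquad
\kappa\triangleq\frac{\lambda}{1-\lambda},\qquad
\nu\triangleq\frac{v_1v_2\lambda_a}{1-\gamma}.
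\]
The initialization enters through
\begin{align*}
\Delta_0&\triangleq f(\bar X^0)-f_{\inf},
&E_{\rm gt}^0&\triangleq\bar H^0-\nabla f(\bar X^0),\\
x_0&\triangleq v_1v_2(1+\|B^2\|)\,|\tilde\bX^0|,
&h_0&\triangleq\E|\tilde\bw^0|+\E|\tilde\bH^0|.
\end{align*}

\begin{proposition}[Main convergence rate]
\label{prop:main}
Let Assumptions~\ref{as:network}--\ref{as:stable} hold, and let $K\ge1$, $\alpha_0>0$ and $b_0\in(0,1]$. Run \eqref{eq:algorithm} with $\alpha=\alpha_0K^{-3/4}$ and $\theta=b_0K^{-1/2}$. Then
\begin{equation}
\label{eq:main}
\cS_K\le c_1K^{-1/4}+c_2K^{-1/2}+c_3K^{-3/4}+c_4K^{-1}+c_5K^{-7/4},
\end{equation}
with the coefficients of either column below:
{\small
\[
\renewcommand{\arraystretch}{1.9}
\begin{array}{c|l|l}
&\text{sharpened form}&\text{original form}\\ \hline
c_1&\frac{\Delta_0}{\alpha_0}+2\sigma\sqrt{\frac{rb_0}{N}}+\frac{2L_*\alpha_0}{b_0}
&\frac{\Delta_0}{\alpha_0}+2\sigma\sqrt{\frac{rb_0}{N}}+\frac{2L_*\alpha_0r}{b_0}\\
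c_2&\frac{2}{b_0}\E\|E_{\rm gt}^0\|_*+4\kappa b_0\sigma\sqrt r
&\frac{2\sqrt r}{b_0}\E\|E_{\rm gt}^0\|_F+4\kappa b_0\sigma\sqrt r\\
c_3&L_*\alpha_0\bigl(2\kappa\sqrt r+2(1+2\theta\kappa)\nu r\bigr)
&L_*\alpha_0\bigl(\frac52+2\kappa r+4(1+2\kappa)\nu r\bigr)\\
c_4&2\sqrt r\Bigl(\frac{(1+2\theta\kappa)L_*x_0}{1-\gamma}+\kappa(L_*x_0+h_0)\Bigr)
&2\sqrt r\Bigl(\frac{(1+2\kappa)L_*x_0}{1-\gamma}+\kappa(L_*x_0+h_0)\Bigr)\\
c_5&0&4L_*\alpha_0\kappa\nu r
\end{array}
\]
}
In particular, $\cS_K\to0$ as $K\to\infty$.
\end{proposition}

The right column is the bound of \citep[Proposition~4]{suda-muon} in the present notation. Each entry on the left is at most the entry beside it, because $r\ge1$, $\theta\le1$ and $\|\cdot\|_*\le\sqrt r\,\|\cdot\|_F$. It therefore suffices to prove the sharpened form. Corollary~\ref{cor:bigO} gives the big-$\mathcal O$ version.

\subsection{Basic Properties of the Matrix Sign Operator}
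\label{sec:sign}

Let $S=\msgn(H)$. The SVD shows that $\|S\|\le1$, $\|S\|_F\le\sqrt r$ and $\langle H,S\rangle=\|H\|_*$. The nuclear and operator norms are dual, so for every $G$,
\begin{equation}
\label{eq:sign}
\langle G,S\rangle\;\ge\;\|H\|_*-\|G-H\|_*\;\ge\;\|G\|_*-2\|G-H\|_*.
\end{equation}

\subsection{Proof Ingredients and Main Proofs}
\label{sec:proofs}

We measure a random sequence $\bZ=(\bZ^k)_{k\ge0}$ of stacks by the time averages
\[
\av{\bZ}\triangleq\frac1K\sum_{k=0}^{K-1}\E|\bZ^k|,\qquad
\av{\bZ}_*\triangleq\frac1K\sum_{k=0}^{K-1}\E|\bZ^k|_*\;\le\;\sqrt r\,\av{\bZ}.
\]

\subsubsection*{SUDA Backbone Analysis}

\begin{lemma}[Mean and disagreement of the iterates]
\label{lem:backbone}
Under Assumptions~\ref{as:network} and~\ref{as:stable}, the iterates of \eqref{eq:algorithm} satisfy
\begin{align}
\bar X^{k+1}&=\bar X^k-\alpha\bar S^{k+1},\label{eq:mean}\\
\av{\tilde\bX}&\le\frac{x_0}{(1-\gamma)K}+\alpha\nu\sqrt r.\label{eq:consensus}
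\end{align}
\end{lemma}

\begin{proof}
With $\bs^k\triangleq B\bY^k-B^2\bX^k$, the update \eqref{eq:backbone} gives
\[
\bX^{k+1}=(AC-B^2)\bX^k-\bs^k-\alpha A\bS^{k+1},\qquad
\bs^{k+1}=\bs^k+B^2\bX^k,\qquad \bs^0=-B^2\bX^0.
\]
The matrix $B^2$ is symmetric and annihilates $\mathbf 1$. Hence $JB^2=0$, and $J\bs^k=0$ for all $k$. Together with $JA=JC=J$, this proves \eqref{eq:mean}.

The variable $\zeta^k\triangleq\mathrm{col}\{\hat U^\top\bX^k,\hat U^\top\bs^k\}$ obeys $\zeta^{k+1}=T\zeta^k-\alpha\,\mathrm{col}\{\Lambda_a\hat U^\top\bS^{k+1},0\}$. The forcing term has Frobenius norm at most $\alpha\lambda_a\sqrt{Nr}$, and $\|\zeta^0\|_F\le(1+\|B^2\|)\|\tilde\bX^0\|_F$. Unrolling with $\|T^j\|\le v_1v_2\gamma^j$ yields
\[
|\tilde\bX^k|\le\|\zeta^k\|_F/\sqrt N\le\gamma^kx_0+\alpha\nu\sqrt r.
\]
Averaging over $k<K$ proves \eqref{eq:consensus}.
\end{proof}

\subsubsection*{An Exact Formula for the Tracking Error}

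A \emph{filter} $\mathcal P$ with kernel $P_0,P_1,\ldots\in\mathbb{R}^{N\times N}$ acts by $(\mathcal P\bZ)^k\triangleq\sum_{t=0}^kP_{k-t}\bZ^t$, with $(\mathcal P\bZ)^{-1}=0$. Its \emph{mass} is $\sum_j\|P_j\|$. The triangle inequality and an exchange of sums give Young's inequality
\begin{equation}
\label{eq:young}
\av{\mathcal P\bZ}\le\Bigl(\sum_{j\ge0}\|P_j\|\Bigr)\av{\bZ}.
\end{equation}
For a scalar kernel the same holds for $\av{\cdot}_*$. We use three filters:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|l|l|c}
&\text{recursion}&\text{kernel}&\text{mass}\\ \hline
\cM&(\cM\bZ)^k=\beta(\cM\bZ)^{k-1}+\theta\bZ^k&\theta,\ \theta\beta,\ \theta\beta^2,\ \dots&1\\
\cD&(\cD\bZ)^k=(\cM\bZ)^k-(\cM\bZ)^{k-1}&\theta,\ -\theta^2,\ -\theta^2\beta,\ \dots&2\theta\\
\cR&(\cR\bZ)^k=(W-J)\bigl((\cR\bZ)^{k-1}+\bZ^k\bigr)&W-J,\ (W-J)^2,\ \dots&\kappa
\end{array}
\]

We split the stochastic gradients around the local gradients at the averaged iterate. For $k\ge0$, define
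\begin{equation}
\label{eq:split}
\bg^k\triangleq\mathrm{col}\{\nabla f_i(\bar X^k)\},\qquad
\be^k\triangleq\bG^k-\bg^k,\qquad
\bd^k\triangleq\bg^k-\bg^{k-1},\qquad\text{where }\bg^{-1}\triangleq\bM^0.
\end{equation}
With this convention, the error in the initial momentum is carried by the first increment $\bd^0$. Every block of $J\bg^k$ equals $\nabla f(\bar X^k)$, so the tracking error is $\beps^k\triangleq\bH^{k+1}-J\bg^k$.

\begin{lemma}[Tracking identity]
\label{lem:identity}
If $W$ is doubly stochastic and \eqref{eq:tracker} holds with $\bH^0=\bM^0$, then for all $k\ge0$,
\begin{equation}
\label{eq:identity}
\boxed{\;\beps^k=\Bigl(-\frac\beta\theta\,\cM J\bd+\cM J\be+\cR\cM\tilde\bd+\cR\cD\be\Bigr)^k+(W-J)^{k+1}\tilde\bH^0.\;}
\end{equation}
\end{lemma}

\begin{proof}
The EMA update reads $\bM^{k+1}-\bg^k=\beta(\bM^k-\bg^{k-1})-\beta\bd^k+\theta\be^k$, and $\bM^0-\bg^{-1}=0$. Therefore
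\begin{equation}
\label{eq:momentum}
\bM^{k+1}=\bg^k-\frac\beta\theta(\cM\bd)^k+(\cM\be)^k,\qquad k\ge-1.
\end{equation}
The recursion for $\cM$ rearranges to $\bd-\frac\beta\theta\cD\bd=\cM\bd$. Taking differences in \eqref{eq:momentum} thus gives $\bM^{k+1}-\bM^k=(\cM\bd+\cD\be)^k$.

Multiplying the tracker update by $J$ and by $I-J$ shows that $J\bH^k=J\bM^k$ and $\tilde\bH^{k+1}=(W-J)(\tilde\bH^k+\bM^{k+1}-\bM^k)$. Hence
\[
\bH^{k+1}=J\bM^{k+1}+(\cR\cM\bd+\cR\cD\be)^k+(W-J)^{k+1}\tilde\bH^0.
\]
Substitute \eqref{eq:momentum}. The claim follows because $\cM$ commutes with $J$ and $(W-J)J=0$.
\end{proof}

\subsubsection*{Proofs of the Main Convergence Results}

\begin{proposition}[A stationarity bound for any backbone]
\label{prop:closed}
Let $W$ be as in Assumption~\ref{as:network}, and let Assumptions~\ref{as:smooth} and~\ref{as:oracle} hold. Consider any iterates that satisfy \eqref{eq:tracker} and \eqref{eq:mean} with $\bH^0=\bM^0$. Then for all $\alpha>0$, $\theta\in(0,1]$ and $K\ge1$,
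\begin{equation}
\label{eq:closed}
\begin{split}
\cS_K\le{}&\frac{\Delta_0}{\alpha K}+\frac{2L_*\alpha}{\theta}+2\sigma\sqrt{\frac{r\theta}{N}}
+2\sqrt r\,\Bigl(\kappa(L_*\alpha+2\theta\sigma)+(1+2\theta\kappa)L_*\av{\tilde\bX}\Bigr)\\
&+\frac{2\,\E\|\bar d^0\|_*}{\theta K}+\frac{2\kappa\sqrt r}{K}\bigl(\E|\tilde\bd^0|+\E|\tilde\bH^0|\bigr).
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: descent.}
Integrating Assumption~\ref{as:smooth} along a segment gives $f(X+D)\le f(X)+\langle\nabla f(X),D\rangle+\frac{L_*}2\|D\|^2$. Take $X=\bar X^k$ and $D=-\alpha\bar S^{k+1}$, so that $\|D\|\le\alpha$. Applying \eqref{eq:sign} at each agent, with $G=\nabla f(\bar X^k)$ and $H=H_i^{k+1}$, we get
\[
f(\bar X^{k+1})\le f(\bar X^k)-\alpha\|\nabla f(\bar X^k)\|_*+2\alpha|\beps^k|_*+\tfrac12L_*\alpha^2.
\]
Summing over $k<K$ and taking expectations gives
\begin{equation}
\label{eq:descent}
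\cS_K\le\frac{\Delta_0}{\alpha K}+\frac{L_*\alpha}{2}+2\av{\beps}_*.
\end{equation}

\textbf{Step 2: the two inputs.}
We have $\|\bar X^k-\bar X^{k-1}\|\le\alpha$ and $e_i^k-\omega_i^k=\nabla f_i(X_i^k)-\nabla f_i(\bar X^k)$. By smoothness,
\[
\|d_i^k\|_F\le\|d_i^k\|_*\le L_*\alpha\quad(k\ge1),\qquad
|\be^k-\bw^k|\le L_*|\tilde\bX^k|\quad(k\ge0).
\]
By Assumption~\ref{as:oracle}, the noise blocks $\omega_i^t$ are pairwise orthogonal in $L^2$. Consequently
\[
\E|(\cM J\bw)^k|^2=\frac{\theta^2}{N^2}\sum_{t=0}^k\sum_{i=1}^N\beta^{2(k-t)}\,\E\|\omega_i^t\|_F^2
\le\frac{\theta^2\sigma^2}{N(1-\beta^2)}\le\frac{\theta\sigma^2}{N}.
\]
Jensen's inequality gives $\av{\cM J\bw}\le\sigma\sqrt{\theta/N}$, and likewise $\av{\bw}\le\sigma$.

\textbf{Step 3: the five terms.}
By \eqref{eq:young} and Step~2, the terms of \eqref{eq:identity} satisfy
\begin{align*}
\tfrac\beta\theta\av{\cM J\bd}_*&\le\tfrac\beta\theta\bigl(L_*\alpha+\E\|\bar d^0\|_*/K\bigr),\\
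\av{\cM J\be}&\le\sigma\sqrt{\theta/N}+L_*\av{\tilde\bX},\\
\av{\cR\cM\tilde\bd}&\le\kappa\bigl(L_*\alpha+\E|\tilde\bd^0|/K\bigr),\\
\av{\cR\cD\be}&\le2\theta\kappa\bigl(\sigma+L_*\av{\tilde\bX}\bigr),\\
\av{\bigl((W-J)^{k+1}\tilde\bH^0\bigr)_{k\ge0}}&\le\kappa\,\E|\tilde\bH^0|/K.
\end{align*}
Thus $\av{\beps}_*$ is at most the first bound plus $\sqrt r$ times the sum of the other four. Insert this in \eqref{eq:descent}, and use $\beta\le1$ and $\frac12+\frac{2\beta}\theta\le\frac2\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Proposition~\ref{prop:closed} applies by Lemma~\ref{lem:backbone}. Since $\bH^0=\bM^0=\bG^0$, we have $\bd^0=-\be^0$. Therefore $\bar d^0=-E_{\rm gt}^0$ and
\[
\E|\tilde\bd^0|+\E|\tilde\bH^0|\le L_*|\tilde\bX^0|+h_0\le L_*x_0+h_0.
\]
Substituting these facts and \eqref{eq:consensus} into \eqref{eq:closed} gives
\begin{align*}
\cS_K\le{}&\Bigl(\frac{\Delta_0}{\alpha K}+2\sigma\sqrt{\frac{r\theta}N}+\frac{2L_*\alpha}\theta\Bigr)
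+\Bigl(\frac{2\,\E\|E_{\rm gt}^0\|_*}{\theta K}+4\kappa\theta\sigma\sqrt r\Bigr)\\
&+L_*\alpha\bigl(2\kappa\sqrt r+2(1+2\theta\kappa)\nu r\bigr)
+\frac{2\sqrt r}K\Bigl(\frac{(1+2\theta\kappa)L_*x_0}{1-\gamma}+\kappa(L_*x_0+h_0)\Bigr).
\end{align*}
For $\alpha=\alpha_0K^{-3/4}$ and $\theta=b_0K^{-1/2}$, these four groups are the first four terms of \eqref{eq:main} in sharpened form.
\end{proof}

\begin{corollary}[Big-$\mathcal O$ form]
\label{cor:bigO}
In the setting of Proposition~\ref{prop:main},
\begin{equation}
\label{eq:bigO}
\cS_K\le C_0\biggl(
\underbrace{\Bigl(1+\frac\sigma{\sqrt N}\Bigr)K^{-1/4}}_{\text{topology-free}}
+\frac{\sigma K^{-1/2}}{1-\lambda}
+\Bigl(\frac1{1-\lambda}+\frac1{1-\gamma}\Bigr)K^{-3/4}
+\frac{K^{-5/4}}{(1-\gamma)(1-\lambda)}\biggr).
\end{equation}
The constant $C_0$ depends only on $\alpha_0$, $b_0$, and upper bounds for $\Delta_0$, $L_*$, $r$, $v_1v_2\lambda_a$, $x_0$ and $|(I-J)\nabla\mathbf f(\bX^0)|$.
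\end{corollary}

\begin{proof}
From $E_{\rm gt}^0=\bar e^0$ we get $\E\|E_{\rm gt}^0\|_*\le\sqrt r\,(\sigma/\sqrt N+L_*x_0)$. Also $h_0\le2\sigma+|(I-J)\nabla\mathbf f(\bX^0)|$ and $\kappa\le1/(1-\lambda)$. Use the sharpened coefficients with $\theta=b_0K^{-1/2}$ and $K\ge1$. The first two terms of \eqref{eq:bigO} absorb $c_1K^{-1/4}+c_2K^{-1/2}$, and the last three absorb $c_3K^{-3/4}+c_4K^{-1}$.
\end{proof}

The last two terms of \eqref{eq:bigO} sum to at most $3K^{-3/4}/((1-\gamma)(1-\lambda))$, so the big-$\mathcal O$ bound of \citep[Corollary~1]{suda-muon} follows. Both here and in the proof given there, the constant absorbs $v_1v_2$ and the initial errors. Since $v_1v_2$ can vary with the graph, comparisons between networks should use the explicit bound \eqref{eq:main}.

\begin{remark}[The role of the reference point]
The chain \eqref{eq:chain} compares the momentum with $\nabla f_i(X_i^k)$. The increments of that reference are controlled by local displacements, whose bound contains $\alpha\nu$. The tracker multiplies this by $\kappa$, which produces the term $\alpha\kappa\nu$ of the original bound. Using the same reference for the mean would put $\alpha\nu/\theta$ in the leading term, so the mean needs a separate recursion. The reference $\nabla f_i(\bar X^k)$ moves by at most $L_*\alpha$ per step on every graph, and it serves both purposes. The primal disagreement is then grouped with the noise in $\be$. It passes through $\cD$, which has mass $2\theta$, before it meets the factor $\kappa$.
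\end{remark}

\subsection{Modular Axis: Other Backbones}
\label{sec:modular}

Proposition~\ref{prop:closed} depends on the primal update only through \eqref{eq:mean} and the number $\av{\tilde\bX}$. Changing the backbone therefore requires only a replacement for Lemma~\ref{lem:backbone}.

For example, DeMuon \citep{demuon} keeps \eqref{eq:tracker}, starts from $\tilde\bX^0=0$ and $\bH^0=\bM^0=0$, and sets $\bX^{k+1}=W(\bX^k-\alpha\bS^{k+1})$. It lies outside the SUDA template \citep[Remark~1]{suda-muon}, but it satisfies \eqref{eq:mean} because $JW=J$. Moreover,
\[
|\tilde\bX^{k+1}|\le\lambda\bigl(|\tilde\bX^k|+\alpha\sqrt r\bigr),
\qquad\text{so}\qquad \av{\tilde\bX}\le\alpha\kappa\sqrt r.
\]
Hence \eqref{eq:closed} holds with $\bd^0=\nabla\mathbf f(\bX^0)$ and $\tilde\bH^0=0$. The schedule of Proposition~\ref{prop:main} then gives the same leading term $c_1K^{-1/4}$. This statement is made under Assumption~\ref{as:oracle} and keeps the factor $\sqrt r$ on the noise, which \citep{demuon} avoids through its matrix-valued noise condition.

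\section{Conclusion}

The convergence theorem for SUDA--Muon follows from a standard descent inequality, a standard consensus estimate and the identity \eqref{eq:identity}. The identity also shows why the graph is absent from the leading term. The only filter that involves $W$ is $\cR$. Apart from the initial transient, it acts on $\cM\tilde\bd$, which has size $\mathcal O(\alpha)$, and on $\cD\be$, which has size $\mathcal O(\theta)$. Both are of lower order than the errors $\alpha/\theta$ and $\sigma\sqrt{\theta/N}$ that already appear in the analysis of centralized Muon.

\begin{thebibliography}{99}

\bibitem{acs}
S.~A. Alghunaim, H.~Cai, and A.~H. Sayed.
On the spectral dependence of decentralized stochastic gradient tracking.
arXiv:2611.07958, 2026.

\bibitem{alghunaim-yuan}
S.~A. Alghunaim and K.~Yuan.
A unified and refined convergence analysis for non-convex decentralized learning.
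\emph{IEEE Transactions on Signal Processing}, 70, 2022. arXiv:2110.09993.

\bibitem{cutkosky}
A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem{next}
P.~Di~Lorenzo and G.~Scutari.
NEXT: In-network nonconvex optimization.
\emph{IEEE Transactions on Signal and Information Processing over Networks}, 2(2), 2016.

\bibitem{demuon}
C.~He, S.~Ren, J.~Mao, and E.~G. Larsson.
DeMuon: A decentralized Muon for matrix optimization over graphs.
arXiv:2510.01377, 2025. Theorem numbers refer to the revised version, which includes DeMuon-A.

\bibitem{jordan}
K.~Jordan et al.
Muon: An optimizer for hidden layers in neural networks.
Blog post, 2024.

\bibitem{kovalev}
D.~Kovalev.
Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization.
arXiv:2503.12645, 2025.

\bibitem{li-hong}
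J.~Li and M.~Hong.
A note on the convergence of Muon.
arXiv:2502.02900, 2025.

\bibitem{denoise}
X.~Li, Z.~Zhang, W.~Liu, and H.~Bao.
Denoise first, orthogonalize later: Understanding momentum in Muon via spectral filtering.
arXiv:2606.03899, 2026.

\bibitem{pethick}
T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu, A.~Silveti-Falls, and V.~Cevher.
Training deep learning models with norm-constrained LMOs.
In \emph{International Conference on Machine Learning}, 2025.

\bibitem{yu}
S.~Yu, D.~Jakoveti\'c, and S.~Kar.
Decentralized nonconvex optimization under heavy-tailed noise: Normalization and optimal convergence.
arXiv:2505.03736, 2025.

\bibitem{suda-muon}
H.~Zhang, B.~Kong, J.~Geng, and Z.~Huang.
SUDA-Muon: Structural design principles and boundaries for fully decentralized Muon.
arXiv:2604.23980, 2026.

\bibitem{zhu-martinez}
M.~Zhu and S.~Mart\'inez.
Discrete-time dynamic average consensus.
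\emph{Automatica}, 46(2), 2010.

\end{thebibliography}

\end{document}
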